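# Lower Bounds for the Critical Subgraph Relaxations of the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sewell and Trotter relaxed the stable set polytope of a graph $G$ to the polytope $P^\delta(G)$ given by its connected α-critical subgraphs of defect at most $\delta$. They left the complexity of this relaxation open for $\delta\ge2$. A stronger relaxation of size $n^{O(\delta)}$ is known, but we show that $P^\delta(G)$ itself requires an exponent quadratic in $\delta$.

For each large $\delta$ there are arbitrarily large graphs, bipartite after the deletion of $\delta$ nodes, for which every linear or semidefinite formulation of $P^\delta(G)$ has size $n^{\Omega(\delta^2)}$. This remains true if any valid inequalities of defect at most $\delta$ are added, and in that form the exponent is optimal for such graphs. Under the Exponential Time Hypothesis, no algorithm with running time $f(\delta)n^{o(\delta^2/\log\delta)}$ decides whether $P^\delta(G)$ gives the stability number of an arbitrary graph. Finally, on graphs that are bipartite after the deletion of $\delta$ nodes, separation is polynomial for every fixed $\delta$ if and only if the shortest $k$ disjoint paths problem is polynomial for every fixed $k$.

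---

Every connected α-critical subgraph of a graph $G$ gives a rank inequality for the stable set polytope $P(G)$. Sewell and Trotter [16] graded these inequalities by the defect of the subgraph and obtained relaxations $P^0(G)\supseteq P^1(G)\supseteq\cdots$. They proved that $P^\delta(G)$ gives the stability number on the class $T^\delta$ of graphs with no connected critical subgraph of larger defect. For $\delta=1$ this yields their polynomial algorithm for graphs without even subdivisions of $K_4$. For larger $\delta$, their algorithm assumes that the inequalities of $P^\delta(G)$ can be separated efficiently. This paper examines that assumption.

Earlier work suggests that the cost should be $n^{O(\delta)}$. The polytope $P^1(G)$ has a formulation of polynomial size (Yannakakis [18]). Cheng and Cunningham [5] separate related wheel inequalities in polynomial time by allowing the paths of a subdivision to overlap. Lovász and Schrijver [14] proved that $\delta$ rounds of their operator $N$, a linear program of size $n^{O(\delta)}$, imply every valid inequality of defect at most $\delta$. In particular, a maximum stable set of a graph in $T^\delta$ can be found in time $n^{O(\delta)}$ without separating over $P^\delta(G)$. Exact separation of rank inequalities is studied in [6]. We know of no earlier lower bound for $P^\delta(G)$ with an exponent superlinear in $\delta$.

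Section 2 constructs graphs in $T^\delta$ whose rank inequalities encode a constraint system with order $\delta^2$ variables. Section 3 derives the lower bounds on time and on size. The size bound is unconditional, and it also applies when paths may overlap. Section 4 bounds the treewidth of critical graphs that are bipartite after the deletion of $\delta$ nodes, and deduces a matching upper bound on size for that class. Section 5 treats fixed $\delta$.

## 1 Definitions and Notation

Graphs are finite and simple. A graph $G=(V,E)$ whose polytopes are considered has $n$ nodes, none of them isolated. We write $\alpha(G)$ for the stability number, MSS for a maximum stable set, $N(X)$ for the set of neighbors of $X$, and $d(v)$ for the degree of $v$. We put $x(W)=\sum_{v\in W}x_v$ and $[q]=\{1,\dots,q\}$.

A graph is *critical* if deleting any edge increases its stability number. The *defect* of a graph $F$ is $\delta(F)=|V(F)|-2\alpha(F)$. As in [16], $P^\delta(G)$ consists of the vectors $x\ge0$ such that
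$$x(V(F))\le\alpha(F)$$
for every connected critical subgraph $F$ with $0\le\delta(F)\le\delta$. We put $\alpha^\delta(G)=\max\{x(V):x\in P^\delta(G)\}$. The polytope $P^0(G)$ is given by the edge inequalities, and $P^1(G)$ adds the odd cycle inequalities.

We use the following standard facts; see [13] and [16, Section 2].

**(F1)** If $F$ is connected and critical with at least two nodes, then $|N(X)|\ge|X|$ for every stable set $X$. Hence $\delta(F)\ge0$, and the maximum of $x(V(F))$ over $P^0(F)$ is $|V(F)|/2$.

**(F2)** If moreover $F$ has at least three nodes, then $\delta(F)\ge1$, and every even subdivision of $F$ is critical with the same defect. An *even subdivision* replaces edges by paths of odd length.

**(F3)** (Hajnal [10]) Every nonempty family of MSSs $S_i$ of a graph $G$ satisfies $|\bigcap S_i|+|\bigcup S_i|\ge2\alpha(G)$. Hence $X=\bigcap S_i$ satisfies $|N(X)|-|X|\le\delta(G)$.

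Let $ax\le b$ be valid for $P(G)$, with $a\ge0$ and $b$ integral. Following [14], its *defect* is $2(\max\{ax:x\in P^0(G)\}-b)$. Let $Q^\delta(G)$ be the set of $x\ge0$ satisfying all such inequalities of defect at most $\delta$. By (F1),
$$P(G)\subseteq Q^\delta(G)\subseteq P^\delta(G).$$

Let $B^\delta$ be the class of graphs that become bipartite when at most $\delta$ nodes are deleted. It is closed under subgraphs, and its members have defect at most $\delta$. Thus $B^\delta\subseteq T^\delta$.

The next lemma uses the argument of [16, Theorem 6].

**Lemma 1** *If $F\subseteq G$ and $F\in B^\delta$, then $x(V(F))\le\alpha(F)$ is valid for $P^\delta(G)$.*

**Proof.** Delete edges of $F$, without changing its stability number, until the graph is critical. Each component with at least two nodes gives an inequality of $P^\delta(G)$. Each isolated node $v$ satisfies $x_v\le1$, by an edge inequality of $G$. Add these inequalities. ∎

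**Theorem 2 (Lovász [12])** *For each $\delta\ge1$ there is a finite set of connected critical graphs of defect $\delta$, called basis graphs, such that every connected critical graph of defect $\delta$ is an even subdivision of one of them.*

For a vector $x$ and an edge $(u,v)$, put $y_{uv}=1-x_u-x_v$. Since $y(E(F))=\sum_v d(v)(\frac12-x_v)$, every graph $F$ satisfies
$$2\bigl(\alpha(F)-x(V(F))\bigr)=y(E(F))+\sum_{v\in V(F)}(d(v)-2)\left(x_v-\tfrac12\right)-\delta(F),\tag{1}$$
where degrees are taken in $F$.

A *linear formulation of size $r$* expresses a set as an affine image of a polyhedron defined by $r$ inequalities and any number of equations. A *semidefinite formulation of size $r$* expresses it as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Linear formulations are a special case of semidefinite ones.

## 2 Rank Inequalities and Steiner Networks

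A *constraint system* consists of a graph $H$, an integer $q$, and a nonempty relation $\Phi_e\subseteq[q]^2$ for each edge $e=(u,v)$, with the endnodes in a fixed order. A *solution* is a map $\varphi:V(H)\to[q]$ with $(\varphi(u),\varphi(v))\in\Phi_e$ for every edge.

In this section $H$ has all degrees between 1 and 9, and
$$p=\left\lceil\sqrt{|V(H)|}\,\right\rceil,\qquad \nu=|V(H)|+|E(H)|,\qquad \delta\ge28p.$$

We first encode the system in a directed network with $O(p)$ terminals. The idea of naming each incidence of $H$ by a pair of terminals comes from the lower bound for directed Steiner networks of Eiben, Knop, Panolan and Suchý [7].

Take disjoint sets $U$ and $U'$ with $|U|=p+10$ and $|U'|=\delta-p-9\ge18p$. Color the nodes of $H$ properly with ten colors, and cut the color classes into parts of size at most $p$. This gives a proper coloring $\lambda:V(H)\to U$ whose classes have at most $p$ nodes.

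Say that two edges *conflict* if an endnode of one has the same color as an endnode of the other. An edge conflicts with fewer than $18p$ others. So there is a map $\lambda':E(H)\to U'$ giving conflicting edges different values.

For each edge $e$ and each endnode $u$ of $e$, call the pair $(\lambda(u),\lambda'(e))$ a *demand*. The demand determines $e$, by the choice of $\lambda'$. It then determines $u$, because $\lambda$ is proper.

The network has terminal set $U\cup U'$. Its *inner nodes* are the pairs $(u,i)$ with $u\in V(H)$ and $i\in[q]$, and the triples $(e,i,j)$ with $e\in E(H)$ and $(i,j)\in\Phi_e$. With $e=(u,v)$, its arcs have the forms
$$\lambda(u)\to(u,i),\quad \lambda(v)\to(v,j),\quad (u,i)\to(e,i,j),\quad (v,j)\to(e,i,j),\quad (e,i,j)\to\lambda'(e).$$
A set $Y$ of inner nodes is a *connector* if every demand $(s,t)$ has a directed path from $s$ to $t$ whose inner nodes lie in $Y$.

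**Lemma 3** *Every connector has at least $\nu$ elements. The connectors with exactly $\nu$ elements are the sets*
$$Y_\varphi=\{(u,\varphi(u)):u\in V(H)\}\cup\{(e,\varphi(u),\varphi(v)):e=(u,v)\in E(H)\},$$
*where $\varphi$ is a solution.*

**Proof.** A demand determines its incidence $(u,e)$. A path for it therefore uses a pair belonging to $u$ and a triple belonging to $e$, and these give $u$ the same value. So a connector contains an inner node for each node and each edge of $H$. A set containing exactly one for each is a connector precisely when all these values agree. ∎

We now define the graph $G$. Let $C=\{c\}\cup U\cup U'$, where $c$ is a new node, so that $|C|=\delta+2$. Join every two nodes of $C$ that do not form a demand. Replace each inner node $w$ by two adjacent nodes $w^-$ and $w^+$. Replace the arcs $s\to w$, $w\to w'$ and $w\to t$ by the edges $(s,w^-)$, $(w^+,w'^-)$ and $(w^+,t)$, respectively. (Cliques with split nodes, which are subgraphs of this kind, also appear in the lift-and-project bounds of Au and Tunçel [1].)

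Deleting all of $C$ except $c$ and one node of $U$ leaves a bipartite graph. Hence $G\in B^\delta$.

For a connector $Y$, let $W_Y=C\cup\{w^-,w^+:w\in Y\}$. A stable set in $W_Y$ contains at most one node of each pair $w^-,w^+$. It contains at most two nodes of $C$, since $C$ is the union of two cliques. If it contains two, they form a demand $(s,t)$. Then $G[W_Y]$ contains a path $s,w^-,w^+,w'^-,w'^+,t$, and the stable set has at most one of its four middle nodes. Thus $\alpha(G[W_Y])=|Y|+1$. By Lemma 1,
$$x(W_Y)\le|Y|+1\tag{2}$$
is valid for $P^\delta(G)$.

We next choose a point at which the other inequalities can be controlled. Number the inner nodes $w_1,\dots,w_m$ so that arcs increase the index, and put
$$S_j=\{w_1^-,\dots,w_j^-,w_{j+1}^+,\dots,w_m^+\},\qquad 0\le j\le m.$$
Let $\mathcal S$ consist of the stable sets
$$S_j\cup\{c\}\ \ (0\le j\le m),\qquad S_0\cup\{s\}\ \ (s\in U),\qquad S_m\cup\{t\}\ \ (t\in U').$$
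Put $\rho=|\mathcal S|$, and let $\bar x$ be the average of their incidence vectors. Every coordinate of $\bar x$ is at least $1/\rho$. Also $\bar x(C)=1$, and $\bar x$ satisfies (2) with equality.

**Lemma 4** *Let $ax\le b$ be valid for $P(G)$, with $a\ge0$ and $a\bar x=b$. Then $a$ has a constant value $\mu$ on $C$ and a common value $a_w$ on each pair $w^-,w^+$. Moreover,*
$$b=\mu+\sum_w a_w,\qquad a(V)-2b=\mu\delta.$$
*If $\mu>0$, then $Y=\{w:a_w>0\}$ is a connector.*

**Proof.** Every member of $\mathcal S$ has weight $b$. Comparing $S_{j-1}\cup\{c\}$ with $S_j\cup\{c\}$ shows that $w_j^-$ and $w_j^+$ have equal coefficients. The remaining members show that $a$ is constant on $C$. The two formulas follow.

Suppose a demand $(s,t)$ has no path through $Y$. Let $Y'$ be the set of nodes of $Y$ that can be reached from $s$ through $Y$. Then
$$\{s,t\}\cup\{w^+:w\in Y'\}\cup\{w^-:w\in Y\setminus Y'\}$$
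is a stable set of weight $b+\mu$. Hence $\mu=0$. ∎

Given costs $\gamma_w\ge0$ on the inner nodes and numbers $\theta,\varepsilon>0$, obtain $x^{\gamma,\theta}$ from $\bar x$ as follows. Add $\varepsilon\theta$ at $c$, and subtract $\varepsilon\gamma_w$ at each $w^+$.

**Lemma 5** *Suppose $\varepsilon\rho^2\delta\max\{\theta,\max_w\gamma_w\}\le1$.*

*(i) The slack of (2) at $x^{\gamma,\theta}$ is $\varepsilon(\gamma(Y)-\theta)$.*

*(ii) If $\gamma(Y)\ge\theta$ for every connector $Y$, then $x^{\gamma,\theta}\in Q^\delta(G)$. Otherwise $x^{\gamma,\theta}\notin P^\delta(G)$.*

**Proof.** Part (i) is immediate, and it gives the second assertion of (ii).

For the first assertion, note that $x=x^{\gamma,\theta}$ is nonnegative. Let $ax\le b$ be a defining inequality of $Q^\delta(G)$, and put $\sigma=b-a\bar x$.

Suppose $\sigma>0$. Then $\sigma\ge1/\rho$ by integrality. The neighbors of $c$ lie in $C$, and $|C|\ge3$. So we may increase $\bar x_c$ by $1/\rho$ without leaving $P^0(G)$. The bound on the defect gives $a\bar x+a_c/\rho\le b+\delta/2$, whence
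$$a_c\le\rho(\sigma+\delta/2)\le\rho^2\delta\sigma.$$
Therefore $ax\le a\bar x+\varepsilon\theta a_c\le b$.

Suppose $\sigma=0$, and apply Lemma 4. The all-$\frac12$ vector lies in $P^0(G)$, so $\mu\delta=a(V)-2b\le\delta$. Thus $\mu$ is 0 or 1. If $\mu=0$, then $ax\le a\bar x=b$. If $\mu=1$, then $Y$ is a connector, and $ax-b\le\varepsilon(\theta-\gamma(Y))\le0$. ∎

## 3 Lower Bounds for the Relaxations

Call a cubic graph on $r$ nodes an *expander* if every set $X$ of at most $r/2$ nodes is left by at least $|X|/6$ edges. Expanders exist for all large even $r$ (Bollobás [4]), and their treewidth is $\Omega(r)$.

The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\eta n})$. We need the following consequence.

**Theorem 6 (Marx [15])** *Assume ETH, and let $\mathcal H$ be a recursively enumerable class of graphs of unbounded treewidth. For no function $f$ can the solvability of constraint systems with $H\in\mathcal H$ be decided in time $f(H)L^{o(k/\log k)}$. Here $L$ is the input size and $k$ is the treewidth of $H$.*

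**Theorem 7** *Assume ETH. For no function $f$ can either of the following problems be solved in time $f(\delta)n^{o(\delta^2/\log\delta)}$.*

*(i) Given $\delta$, a graph $G\in B^\delta$ and a rational vector $x$ with entries of $O(\log n)$ bits, decide whether $x\in P^\delta(G)$.*

*(ii) Given $\delta$, an arbitrary graph $G$ and an MSS of $G$, decide whether $\alpha^\delta(G)=\alpha(G)$.*

**Proof.** Take a constraint system on an expander $H$, and construct $G$ with $\delta=28p$. The construction takes polynomial time, and the treewidth of $H$ is $\Omega(\delta^2)$. By Theorem 6, it suffices to reduce solvability to each problem.

Put $\gamma_w=1$ for all $w$, and put $\theta=\nu+1$. Take $\varepsilon=1/(\rho^2\delta\theta)$. By Lemmas 3 and 5, $x^{\gamma,\theta}\in P^\delta(G)$ if and only if the system has no solution. This proves (i).

For (ii), form $G^+$ by adding a stable set $Z$ of $m-\nu$ nodes, each adjacent to all nodes $w^-$ and $w^+$. The relations are nonempty, so the set of all inner nodes is a connector, and $\alpha(G)=m+1$. A stable set meeting $Z$ has at most $|Z|+2\le m+1$ nodes. Hence $\alpha(G^+)=m+1$, and $S_0\cup\{c\}$ is an MSS.

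Suppose $\varphi$ is a solution. The nodes of $G^+$ outside $W_{Y_\varphi}$ can be partitioned into $m-\nu$ triangles $\{w^-,w^+,z\}$. Adding their inequalities to (2) gives
$$\alpha^\delta(G^+)\le(\nu+1)+(m-\nu)=\alpha(G^+).$$

Suppose there is no solution. Extend $x^{\gamma,\theta}$ to a vector $x$ by putting $x_z=\varepsilon$ on $Z$. The sum of its coordinates is
$$m+1+\varepsilon\bigl((\nu+1)-m+(m-\nu)\bigr)=m+1+\varepsilon.$$
It remains to show that $x\in P^\delta(G^+)$ for small $\varepsilon>0$.

Let $F$ be a connected critical subgraph of $G^+$ with node set $W$ and defect at most $\delta$. If $\bar x(W\setminus Z)<\alpha(F)$, then its inequality holds for small $\varepsilon$. Otherwise apply Lemma 4 to $x(W\setminus Z)\le\alpha(F)$. We obtain $\mu\in\{0,1\}$ and a set $Y$ with
$$\alpha(F)=\mu+|Y|,\qquad \delta(F)=\mu\delta+|W\cap Z|,$$
$$x(W)-\alpha(F)=\varepsilon\bigl(\mu(\nu+1)-|Y|+|W\cap Z|\bigr).$$

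If $\mu=0$, then $|W\cap Z|\le\alpha(F)=|Y|$, because $Z$ is stable. If $\mu=1$, then $\delta(F)\le\delta$ forces $W\cap Z=\emptyset$, and the connector $Y$ has at least $\nu+1$ elements. In both cases $x(W)\le\alpha(F)$. Thus $\alpha^\delta(G^+)>\alpha(G^+)$. ∎

We turn to a bound that needs no hypothesis. The *psd rank* of a matrix $M$ is the least $r$ for which $M_{ij}=\operatorname{tr}(A_iB_j)$ with positive semidefinite $r\times r$ matrices $A_i,B_j$.

We use the factorization theorem of Gouveia, Parrilo and Thomas [8] in the following form. Suppose a convex set has a semidefinite formulation of size $r$. Then any matrix of slacks of valid inequalities at points of the set has psd rank at most $r+1$.

The next statement is a weakened form of the main theorem on pattern matrices in [11].

**Theorem 8 (Lee, Raghavendra and Steurer)** *Suppose $g:\{0,1\}^h\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $k$ on $\{0,1\}^h$. Form the matrix with entries $g(\xi_{i_1},\dots,\xi_{i_h})$, with rows indexed by $1\le i_1<\dots<i_h\le q$ and columns by $\xi\in\{0,1\}^q$. For fixed $g$ and $q\to\infty$, its psd rank is $\Omega((q/\log q)^{k/4})$.*

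A suitable function comes from Grigoriev's lower bound for parity equations [9]. We reproduce his argument in the form needed here. For a graph $H$, put
$$g_H(z)=\alpha(H)-\sum_{u\in V(H)}z_u+\sum_{(u,v)\in E(H)}z_uz_v.$$
This function is nonnegative on 0/1 vectors, since deleting one endnode of each edge inside a node set leaves a stable set.

**Lemma 9 (after Grigoriev)** *For every large even $r$ there is a 9-regular graph $H$ on $4r$ nodes such that $g_H$ is not a sum of squares of polynomials of degree at most $r/150$ on $\{0,1\}^{V(H)}$.*

**Proof.** Take an expander $\Gamma$ on $r$ nodes, and give its nodes signs $\chi_v$ with product $-1$. Introduce a variable $\omega_e\in\{-1,1\}$ for each edge. Write $\omega^J=\prod_{e\in J}\omega_e$ and $\chi^X=\prod_{v\in X}\chi_v$. Let $\partial X$ be the set of edges leaving $X$. The $r$ equations $\omega^{\partial\{v\}}=\chi_v$ have no common solution, since their product reads $1=-1$.

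For each $v$, let $H$ have four nodes, one for each assignment to the three edges at $v$ that satisfies the equation of $v$. Join two nodes if their assignments disagree on a common edge. Then $H$ is 9-regular and $\alpha(H)<r$.

Let $z_u(\omega)$ indicate that $\omega$ extends the assignment $u$. This is a polynomial of degree three in $\omega$, and
$$g_H(z(\omega))=\alpha(H)-\sum_v\tfrac12\left(1+\chi_v\omega^{\partial\{v\}}\right).$$

Define a linear functional $\Lambda$ on the functions of $\omega$. Put $\Lambda(\omega^J)=\chi^X$ if $J=\partial X$ with $|X|<r/2$, and put $\Lambda(\omega^J)=0$ otherwise. The set $X$ is unique, because $\Gamma$ is connected. Then $\Lambda(g_H(z(\omega)))=\alpha(H)-r<0$.

It suffices to show that $\Lambda(\pi^2)\ge0$ for every $\pi=\sum_J\pi_J\omega^J$ of degree at most $r/50$. Call two edge sets of size at most $r/50$ equivalent if their symmetric difference has the form $\partial X$. Fix a member $J_0$ of an equivalence class. By expansion, each member $J$ satisfies $J\triangle J_0=\partial X_J$ with $|X_J|\le12r/50<r/4$. Hence $\Lambda(\omega^J\omega^{J'})=\chi^{X_J}\chi^{X_{J'}}$ within a class, while this value is zero between classes. Therefore $\Lambda(\pi^2)$ is the sum over the classes of $(\sum_J\pi_J\chi^{X_J})^2$. ∎

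**Theorem 10** *There is a constant $\kappa>0$ with the following property. For every sufficiently large $\delta$ there are arbitrarily large graphs $G\in B^\delta$ such that*

*(i) every semidefinite formulation of every convex set $K$ with $Q^\delta(G)\subseteq K\subseteq P^\delta(G)$ has size at least $n^{\kappa\delta^2}$;*

*(ii) $P(G)$ has a linear formulation of size $O(\delta^2n)$.*

**Proof.** Let $r$ be the largest even number with $28\lceil2\sqrt r\,\rceil\le\delta$, so that $r=\Theta(\delta^2)$. Take $H$ from Lemma 9, with node set $[h]$, where $h=4r$. Put $\Phi_e=[q]^2$ for every edge, and construct $G$. For fixed $\delta$ we have $n=\Theta(q^2)$.

Put $M=\nu+1$ and $\theta=M\nu-\alpha(H)$. For $\xi\in\{0,1\}^q$ define the costs
$$\gamma_{(u,i)}=M-\xi_i,\qquad \gamma_{(e,i,j)}=M+\xi_i\xi_j.$$
Every map $\varphi:[h]\to[q]$ is a solution, and
$$\gamma(Y_\varphi)-\theta=g_H(\xi_{\varphi(1)},\dots,\xi_{\varphi(h)})\ge0.$$
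By Lemma 3, every other connector costs at least $(M-1)(\nu+1)=M\nu\ge\theta$.

Choose one $\varepsilon$ that satisfies the hypothesis of Lemma 5 for all $\xi$. Each $\xi$ then gives a point $x^{\gamma,\theta}\in Q^\delta(G)\subseteq K$. Each $\varphi$ gives an inequality (2) that is valid for $K$. Its slack at that point is $\varepsilon g_H(\xi_{\varphi(1)},\dots,\xi_{\varphi(h)})$.

The increasing maps $\varphi$ yield $\varepsilon$ times the matrix of Theorem 8, with $k=\lfloor r/150\rfloor$. Every semidefinite formulation of $K$ therefore has size $\Omega((q/\log q)^{k/4})$. For large $q$ this exceeds $n^{k/10}$, which proves (i).

For (ii), the set $C$ has $O(\delta^2)$ stable subsets. Fixing the intersection with $C$ leaves the stable set polytope of a bipartite graph with $O(n)$ edges, and this polytope has $O(n)$ facets. The convex hull of these $O(\delta^2)$ polytopes is $P(G)$. Balas's formulation of the convex hull of a union [2] has size $O(\delta^2n)$. ∎

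By Lemma 1, for these graphs $P^\delta(G)$ is the relaxation given by all rank inequalities. So the rank relaxation can need a far larger formulation than the stable set polytope itself.

## 4 Critical Graphs and Treewidth

This section shows that the exponent in Theorem 10(i) is optimal for $B^\delta$. The reason is a bound on the treewidth of critical graphs.

For an MSS, the next lemma is due to Lovász (see [13, Chapter 12]). The proof follows his method of generic linear representations.

**Lemma 11** *Let $G$ be connected and critical with at least two nodes. Let $I$ be a stable set, and put $r=|V|-2|I|$. Then $G-I$ has at most $\binom{r+1}{2}$ edges.*

**Proof.** Put $T=V\setminus I$. Form an $I\times T$ matrix with algebraically independent entries at adjacent pairs and zeros elsewhere. By (F1) and Hall's theorem, its kernel $L\subseteq\mathbb R^T$ has dimension $r$. By the deficiency form of Hall's theorem, the vectors of $L$ supported in a set $W\subseteq T$ form a space of dimension
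$$\max_{W'\subseteq W}\bigl|W'\cup(I\setminus N(W'))\bigr|-|I|.$$

Let $e=(u,v)$ be an edge of $G-I$. Since $G$ is critical, some set $S$ of $\alpha(G)+1$ nodes spans only the edge $e$. For $W=S\cap T$, the dimension above is at least $\alpha(G)+1-|I|$. For the stable sets $W\setminus\{u\}$ and $W\setminus\{v\}$, it is at most $\alpha(G)-|I|$. So some vector of $L$ is supported in $W$ and is nonzero at both $u$ and $v$.

At this vector the quadratic form $x_ux_v$ is nonzero, and the forms of all other edges of $G-I$ vanish. These forms are therefore linearly independent on $L$. The space of quadratic forms on $L$ has dimension $\binom{r+1}{2}$. ∎

**Theorem 12** *For $\delta\ge1$, every connected critical graph in $B^\delta$ has treewidth less than $65\delta^2$.*

**Proof.** Put $z=16\delta^2+5\delta$, so that $3z+2\le65\delta^2$. Suppose such a graph $G$ has treewidth at least $3z+2$.

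By the theorem of Seymour and Thomas [17], $G$ has a *haven*. This is a choice of a component $\beta(Z)$ of $G-Z$ for each set $Z$ of at most $3z+2$ nodes, such that $Z\subseteq Z'$ implies $\beta(Z')\subseteq\beta(Z)$. If $|Z|\le3z$, then $\beta(Z)$ has at least three nodes. Otherwise we could add all its nodes to $Z$.

Let $G-R$ have bipartition $(A,B)$, where $|R|\le\delta$. Call a stable set $I$ *large* if $|V|-2|I|\le4\delta$. For a large set $I$, let $Z(I)$ consist of $R$ and the endnodes of the edges of $G-I$. Lemma 11 gives $|Z(I)|\le z$.

Every edge of the connected bipartite graph $\beta(Z(I))$ has exactly one endnode in $I$. So on this component $I$ agrees with $A$ or with $B$. We say accordingly that $I$ has *type $A$* or *type $B$*. Every MSS is large, and so has a type.

We claim that there is a set $Z_A\supseteq R$ of at most $z$ nodes such that $A\cap\beta(Z_A)$ is contained in every MSS of type $A$. If there is no such MSS, take $Z_A=R$. Otherwise list them as $S_1,\dots,S_l$, and put
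$$X_j=S_1\cap\dots\cap S_j,\qquad I_j=X_j\cup(B\setminus N(X_j)).$$

Each $I_j$ is stable. Since $N(B\cap X_j)\subseteq N(X_j)\setminus B$, fact (F1) gives $|B\cap X_j|+|B\cap N(X_j)|\le|N(X_j)|$. With (F3) we obtain
$$|I_j|\ge|B|+|X_j|-|N(X_j)|\ge|B|-\delta.$$
Also $|A|\le|B|+\delta$ by (F1), so $|V|-2|B|\le2\delta$. Hence $I_j$ is large.

The set $I_1=S_1$ has type $A$. Suppose $I_j$ has type $A$. The component
$$\beta\bigl(Z(I_j)\cup Z(S_{j+1})\cup Z(I_{j+1})\bigr)$$
contains an edge, and hence a node $v\in A$. This node lies in $I_j\cap A\subseteq X_j$ and in $S_{j+1}$. Thus $v\in I_{j+1}$, and $I_{j+1}$ has type $A$. By induction $I_l$ has type $A$, and $Z_A=Z(I_l)$ proves the claim.

Define $Z_B$ symmetrically. The component $\beta(Z_A\cup Z_B)$ contains a path $u,v,u'$. Every MSS contains one whole side of this component. So it contains $v$, or it contains both $u$ and $u'$.

On the other hand, some set of $\alpha(G)+1$ nodes spans only the edge $(u,v)$. Removing $v$ from it gives an MSS containing neither $v$ nor $u'$. This is a contradiction. ∎

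**Theorem 13** *There is a function $f$ with the following property. For every $\delta\ge1$ and every $G\in B^\delta$, some polytope $K$ with $Q^\delta(G)\subseteq K\subseteq P^\delta(G)$ has a linear formulation of size $f(\delta)n^{O(\delta^2)}$.*

**Proof.** Let $K$ be the set of $x\in P^0(G)$ satisfying
$$\sum_{v\in V(F')}x_{\psi(v)}\le\alpha(F')\tag{3}$$
for all connected critical graphs $F'\in B^\delta$ with at least three nodes and all homomorphisms $\psi:F'\to G$.

The preimage of a stable set is stable, so (3) is valid for $P(G)$. By (F1) its defect is at most $\delta(F')\le\delta$. Hence $Q^\delta(G)\subseteq K$. The inclusion maps of subgraphs show that $K\subseteq P^\delta(G)$.

A graph belongs to $B^\delta$ if and only if any one of its even subdivisions does. By Theorem 2 and (F2), the graphs $F'$ are therefore exactly the even subdivisions of finitely many basis graphs $F\in B^\delta$.

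For $x\in P^0(G)$ the edge lengths $y$ are nonnegative. Let $D(u,v)$ be the least length of a walk from $u$ to $v$ with an odd number of edges, or $\infty$ if there is none. By (1), the inequalities (3) say that each basis graph $F\in B^\delta$ satisfies
$$\min_{\psi:V(F)\to V}\ \left[\sum_{(u,v)\in E(F)}D(\psi(u),\psi(v))+\sum_{v\in V(F)}(d(v)-2)\left(x_{\psi(v)}-\tfrac12\right)\right]\ge\delta(F).\tag{4}$$

Introduce variables $D^0_{uv}$ and $D^1_{uv}$. Require $D^0_{uu}\le0$, and $D^{1-i}_{uw}\le D^i_{uv}+y_{vw}$ for $i\in\{0,1\}$ and adjacent $v,w$. These constraints imply $D^1_{uv}\le D(u,v)$. They are satisfied by the true even and odd distances, with a large constant in place of $\infty$. So we may use $D^1$ for $D$ in (4).

By Theorem 12, the minimum in (4) is computed by dynamic programming over a tree decomposition of $F$ whose bags have at most $65\delta^2$ nodes. Each table entry is a minimum of sums of earlier entries and terms of (4). Introduce a variable for each entry, and bound it above by each of these sums. Require the final value to be at least $\delta(F)$. This system is feasible exactly when (4) holds, and its size is $O(|V(F)|)\,n^{O(\delta^2)}$. Combine the systems for the finitely many graphs $F$. ∎

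## 5 Separation and Disjoint Paths

The preceding bounds leave room for a polynomial separation algorithm when $\delta$ is fixed. We now determine what such an algorithm would require.

In the *shortest $k$ disjoint paths problem*, we are given a graph with nonnegative rational edge lengths and distinct nodes $s_1,t_1,\dots,s_k,t_k$. We seek node-disjoint paths from $s_i$ to $t_i$ of least total length. Björklund and Husfeldt [3] gave a randomized polynomial algorithm for $k=2$ and unit lengths. To our knowledge, the complexity is open for each fixed $k\ge3$.

**Theorem 14** *The following statements are equivalent.*

*(i) For every fixed $\delta$, the separation problem for $P^\delta(G)$ is solvable in polynomial time on graphs $G\in B^\delta$.*

*(ii) For every fixed $k$, the shortest $k$ disjoint paths problem is solvable in polynomial time.*

*Moreover, the problem with $k$ paths reduces to testing membership in $P^{2k-1}(G)$ for $G\in B^{2k-1}$.*

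**Proof.** We first prove the last assertion, which shows that (i) implies (ii). Let the instance have graph $\Gamma$, without isolated nodes, and lengths $\ell$, scaled to be integral.

Subdivide each edge $e$ of $\Gamma$ by one node $m_e$. Add a set $C=\{c,a_1,\dots,a_k,b_1,\dots,b_k\}$, with all pairs adjacent except the pairs $a_i,b_i$. For each $i$, add a node $p_i$ adjacent to $a_i$ and $s_i$, and add the edge $(t_i,b_i)$. Call the result $G$.

The graph $G-C$ has the bipartition
$$X=V(\Gamma),\qquad Y=\{m_e:e\in E(\Gamma)\}\cup\{p_1,\dots,p_k\}.$$
It remains bipartite when $c$ and $a_1$ are restored. Hence $G\in B^{2k-1}$.

Let $\bar x$ be the average of the incidence vectors of the $\rho=2k+2$ stable sets
$$X\cup\{c\},\qquad Y\cup\{c\},\qquad X\cup\{a_i\},\qquad Y\cup\{b_i\}.\tag{5}$$
Given $\theta>0$, put $\varepsilon=1/(\rho(\theta+\sum_e\ell_e))$. Obtain $x\ge0$ from $\bar x$ by adding $\varepsilon\theta$ at $c$ and subtracting $\varepsilon\ell_e$ at each $m_e$. We claim that $x\notin P^{2k-1}(G)$ if and only if there are disjoint paths of total length less than $\theta$.

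Suppose such paths exist. Let $W$ consist of $C$, the nodes $p_i$, and the nodes of the subdivided paths. Then $G[W\setminus C]$ consists of $k$ paths from $p_i$ to $t_i$, each with an even number of nodes. Let $2j$ be their total number of nodes.

A stable set in $W$ with two nodes in $C$ contains some pair $a_i,b_i$. It then avoids both ends of the $i$th path, and so has at most $j-1$ nodes outside $C$. Thus $\alpha(G[W])=j+1=\bar x(W)<x(W)$. By Lemma 1, $x\notin P^{2k-1}(G)$.

Conversely, suppose $x\notin P^{2k-1}(G)$. Then $x(W)>\alpha(G[W])$ for some node set $W$. Necessarily $c\in W$ and $\sum_{m_e\in W}\ell_e<\theta$. Since $\varepsilon\theta\le1/\rho$, each set in (5) meets $W$ in exactly $\alpha(G[W])$ nodes. Hence $C\subseteq W$, and for some $j$,
$$|W\cap X|=|W\cap Y|=j,\qquad \alpha(G[W])=j+1.$$

Let $F=G[W\setminus C]$. Every component of $F$ has sides of equal size. Otherwise $c$ and the larger sides would form a stable set with more than $j+1$ nodes.

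A component with $r$ nodes on each side has at least $2r-1$ edges. The nodes of $Y$ have degree at most two in $F$, and the nodes $p_i$ have degree at most one. So each component contains at most one node $p_i$.

For each $i$, some component contains both $p_i$ and $t_i$. Otherwise we could choose one side of each component so as to avoid both nodes. Adding $a_i$ and $b_i$ would then give a stable set of size $j+2$.

These $k$ components are distinct. They contain the required disjoint paths, of total length less than $\theta$, and the claim follows. Binary search on $\theta$ gives the optimal length, and deleting edges one at a time gives the paths.

Now assume (ii), and fix $\delta$. Given $G\in B^\delta$ and $x$, first test nonnegativity and the edge inequalities. We may then assume $y\ge0$. By enumeration, find a set $R$ of at most $\delta$ nodes such that $G-R$ is bipartite.

Any remaining violated inequality comes from an even subdivision $F'\subseteq G$ of one of finitely many basis graphs $F$. Let $Z$ consist of the nodes of $F'$ that represent nodes of $F$ or belong to $R$. Then $F'-Z$ is a union of at most $|E(F)|+\delta$ disjoint paths. Enumerate the following data, for which there are polynomially many possibilities:

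- the graph $F$ and the positions of its nodes;
- the set $Z$ and the edges of $F'$ meeting $Z$;
- the pairs of ends of the paths of $F'-Z$.

For each possibility, find disjoint paths in $G-R-Z$ with the prescribed ends and least total $y$-length. One-node paths are fixed and deleted beforehand.

Since $G-R$ is bipartite, the parity of each path is determined by its ends. The data of $F'$ therefore produce an even subdivision $F''$ of $F$ with the same positions and with $y(E(F''))\le y(E(F'))$. By (F2) and (1), $F''$ gives a violated inequality of $P^\delta(G)$. It thus suffices to test every even subdivision of a basis graph that the enumeration produces. ∎

## 6 Final Remarks

Since $B^\delta\subseteq T^\delta$, Theorems 7(i) and 10 and the reduction in Theorem 14 apply within the class for which Sewell and Trotter proposed separating over $P^\delta(G)$. Already for $\delta=3$, a deterministic polynomial separation algorithm would find two shortest disjoint paths for arbitrary nonnegative lengths. These results concern the relaxations only. The maximum stable set problem on $T^\delta$ remains solvable in time $n^{O(\delta)}$. Theorem 10 shows that, for large $\delta$, a relaxation of that size lying inside $P^\delta(G)$ cannot in general be described by nonnegativity and inequalities of defect at most $\delta$.

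We have not proved NP-hardness for any fixed $\delta$, and the case $\delta=2$ is untouched by our reductions. It would also be of interest to remove the factor $\log\delta$ from Theorem 7. Finally, the proof of Theorem 12 uses the bipartition of $G-R$. Does every connected critical graph of defect $\delta$ have treewidth $O(\delta^2)$? A positive answer would extend Theorem 13 to all graphs.
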